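# Polynomial-Time Approximation of the Multi-Sensor Multi-Object Likelihood in Crowded Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of $t$ scans of $M$ objects by $N$ sensors is a sum over $(M!)^{Nt}$ data associations, and fusion algorithms usually replace it with a surrogate. We show that it can be approximated to any relative accuracy in polynomial time when the objects are sufficiently numerous. The objects are known in number and move independently under a common Markov law on a finite state space. Suppose that the cross-ratios of the measurement likelihoods are at most $B$, and let $\tau$ be the smaller of $t$ and the largest cross-ratio of the transition kernel. If $M\ge CB^6\tau^4N^2$ for an absolute constant $C$, then the likelihood has a fully polynomial randomised approximation scheme, and the posterior can be approximately sampled in polynomial time. The guarantee holds for every data set, and each sensor solves only its own single-scan association problems. We extend the result to missed detections and Poisson false alarms. We also extend it to sharp sensors whose detections densely fill a connected region. Some relation between $M$ and $N$ is necessary: for every fixed $B>1$, approximation is NP-hard with one scan and $N=O(M)$ sensors.

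## I. Introduction

Calibration, model selection and smoothing in a fusion network all rest on the joint likelihood of the detections of all sensors. When the origins of the detections are unknown, this likelihood has one term for each way of matching them to objects. Maximising over the terms is a multi-dimensional assignment problem [2]. Summing them is the evaluation of a multi-dimensional permanent.

Üney, Mulgrew and Clark [1] identify this sum as a main obstacle to parameter estimation with many sensors. They replace it with a pseudo-likelihood that is *separable*, meaning that it is assembled from single-sensor computations, and they bound its Kullback–Leibler error given the associations. The error is set by the model and cannot be reduced by further computation. This raises the question of whether single-sensor computations can deliver the true likelihood, to any requested accuracy, at polynomial cost.

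For one sensor and one scan they can. The permanent of a non-negative matrix has a fully polynomial randomised approximation scheme (FPRAS) [3], and single-scan association probabilities can be approximated in polynomial time [4]. For several sensors or scans there are practical Gibbs samplers [5], [6] and message passing methods [7]. To our knowledge, none has a polynomial-time guarantee of small relative error.

Results on multi-dimensional permanents give partial answers. For tensors of fixed order with entries of bounded ratio, scaling determines the permanent within a polynomial factor [8]. Arbitrary accuracy is available in quasi-polynomial time when all entries are close to one, with a tolerance that shrinks with the order [9]. Low-rank methods [10] have a cost exponential in the rank, which is here the number of single-object states. Our tensor has order $Nt$, and its entries need not be close to one another.

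In this work we give an FPRAS whose cost is polynomial in the numbers of objects, sensors, scans and states together. It requires a crowded scene. For likelihoods and transitions with bounded cross-ratios, the requirement is that $M$ exceeds a constant multiple of $N^2$, however long the record is. The algorithm resamples one trajectory at a time with all associations summed out, and it is separable. We also show that the problem is NP-hard when $N$ is a sufficiently large constant multiple of $M$.

The proof examines the interaction between two objects when the others are held fixed. One scan induces an interaction of size $1/M$, and Alexandrov's inequality for permanents [14] shows that it is repulsive. Repulsion does not slow the sampler on symmetric functions. Attraction arises only at second order, from combining scans, and has size $N^2/M^2$. It is therefore harmless when $M\gg N^2$.

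Several tools are borrowed. The passage from two objects to $M$ is the local-to-global argument of Knabe [15] and Oppenheim [16], and its use with kernels that have one positive eigenvalue follows [17]. Our estimate for permanental minors is a correlation decay recursion in the spirit of [18]. Gaussian auxiliary fields are used to prove functional inequalities in [19], and the improved Poincaré inequality for even functions appears in [20]. Weak dependence under unknown permutations has been studied in a statistical, average-case sense in [12], [13]. The new steps are a pointwise description of the interaction that holds for all data (Proposition 3.3) and a second-order bound that is uniform in time (Proposition 3.4).

Section II defines the problem. Section III analyses the sampler, and Section IV turns it into an algorithm for the likelihood. Section V gives the hardness result, Section VI treats Gaussian sensors, and Section VII concludes. The longer proofs are in the Appendix.

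## II. Problem Definition

### A. Probabilistic model

We use the closed-world model of [1]. The single-object state space $\mathfrak X$ is finite and is part of the input. Continuous spaces are discretised in Section VI. A trajectory $\gamma=(x_1,\dots,x_t)$ has prior probability

$$p(\gamma)=\pi_1(x_1)\prod_{k=2}^t\pi_k(x_k\mid x_{k-1}),$$

and $\Omega$ denotes the support of $p$. The $M$ objects have independent trajectories $\gamma_m=(x_{m,1},\dots,x_{m,t})$ with this law.

At time $k$, sensor $i$ reports one detection of each object, in uniformly random order. We call this report a *scan*. For its $o$th detection write

$$g_{iko}(x)=g_i(z^i_{k,o}\mid x;\theta)>0 .$$

The parameter $\theta$, which may also enter $p$, is held at the value where the likelihood is wanted. Summing over the associations gives

$$\ell=\sum_{\gamma_1,\dots,\gamma_M}H(\gamma_{1:M})\prod_{m=1}^Mp(\gamma_m),\qquad H=\prod_{i=1}^N\prod_{k=1}^t\frac{\operatorname{per}\big[g_{iko}(x_{m,k})\big]_{m,o}}{M!}. \tag{1}$$

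The posterior $\mu=H\,p^{\otimes M}/\ell$ is exchangeable and is positive on $\Omega^M$.

### B. Statement of the problem

The input consists of rational tables for the $\pi_k$ and $g_{iko}$. An FPRAS must return, with probability at least $3/4$, a number within a factor $1\pm\varepsilon$ of $\ell$. Its running time must be polynomial in the input size and $1/\varepsilon$. We do not assume that the data were generated at $\theta$, or by the model at all.

Two properties of the input matter. The first concerns the motion. Let $\Gamma\in[1,\infty]$ be the least constant such that

$$\pi_k(y\mid x)\,\pi_k(y'\mid x')\le\Gamma\,\pi_k(y'\mid x)\,\pi_k(y\mid x')$$

for all arguments, with $\Gamma=\infty$ if there is none. Define the *memory*

$$\tau=\min\{t,\Gamma\}.$$

Thus $\tau\le t$ for every Markov model. When the transition densities are bounded above and below, as assumed for example in [11], $\tau$ is bounded independently of $t$.

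The second property concerns the detections.

**Definition 2.1.** A scan with likelihood functions $g_1,\dots,g_M$ is *$(B,w,D)$-crowded*, where $B\ge1$, if its detections can be partitioned into cells with the following properties.

1. Every cell contains at least $w$ detections.
2. The cells are the vertices of a connected graph of diameter at most $D-1$.
3. Whenever $o$ and $o'$ lie in the same cell or in adjacent cells,
$$g_o(x)\,g_{o'}(x')\le B\,g_o(x')\,g_{o'}(x)\qquad\text{for all }x,x'\in\mathfrak X. \tag{2}$$

A scan is *$B$-bounded* if (2) holds for all its pairs of detections. It is then $(B,M,1)$-crowded.

Cells allow sharp sensors, for which (2) holds with a moderate constant only between nearby detections. Our standing condition is that every scan is $(B,w,D)$-crowded with

$$w\ \ge\ 2000\,B^3D^2\tau^2N\sqrt M . \tag{3}$$

For $B$-bounded scans this reads $M\ge4\cdot10^6B^6\tau^4N^2$. We have not optimised the constants.

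## III. A Separable Gibbs Sampler

### A. The sampler

One step picks an object $m$ uniformly at random and redraws $\gamma_m$ from its conditional law under $\mu$. Expanding each permanent along row $m$ shows that this law is

$$\mu(\gamma_m=\gamma\mid\text{the others})\ \propto\ p(\gamma)\prod_{k=1}^t\prod_{i=1}^N\Big(\sum_{o=1}^Ma_{iko}\,g_{iko}(x_k)\Big). \tag{4}$$

Here $a_{iko}$ is the permanent of the matrix of scan $(i,k)$ with row $m$ and column $o$ deleted.

Sensor $i$ can form its factors in (4) from its own detections and the current trajectories. Given these factors, (4) is a single-object hidden Markov posterior, which is sampled by forward filtering and backward sampling.

**Theorem 3.1.** *Under (3), the sampler has spectral gap at least $1/(2M)$ on symmetric functions of the trajectories. In particular, if the initial law $\mu_0$ is exchangeable, the law $\mu_n$ after $n$ steps satisfies*

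$$\chi^2(\mu_n\|\mu)\le e^{-n/M}\chi^2(\mu_0\|\mu).$$

### B. Reduction to two objects

Fix all trajectories but two, and let $\nu$ be the conditional law of the remaining pair $(\gamma,\gamma')$. It is symmetric.

**Lemma 3.2.** *Let $0\le\lambda<1$. Suppose that every such $\nu$ satisfies*

$$\mathbb E_\nu[f(\gamma)f(\gamma')]\le\lambda\,\mathbb E_\nu[f(\gamma)^2]\qquad\text{whenever }\mathbb E_\nu f(\gamma)=0. \tag{5}$$

*Then the spectral gap on symmetric functions is at least $(1-(M-1)\lambda)/M$.*

**Proof.** Let $E_m$ be conditional expectation given all trajectories except the $m$th. Put $Q_m=I-E_m$ and $\mathcal L=\sum_mQ_m$. The $Q_m$ are orthogonal projections in $L^2(\mu)$, and the transition operator is $I-\mathcal L/M$. This operator is positive semidefinite and preserves symmetric functions.

Fix $m\ne l$ and the other trajectories, and set $Tf(\gamma)=\mathbb E_\nu[f(\gamma')\mid\gamma]$. On symmetric functions of the pair, the range of $E_m+E_l$ consists of functions $f(\gamma)+f(\gamma')$. On these it acts by $f\mapsto(I+T)f$. By (5), its eigenvalues on symmetric functions of mean zero are at most $1+\lambda$.

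The non-zero eigenvalues of $Q_m+Q_l$ on symmetric functions are therefore at least $1-\lambda$. Averaging over the fixed trajectories gives, for symmetric $F$,

$$\|(Q_m+Q_l)F\|^2\ge(1-\lambda)\big(\|Q_mF\|^2+\|Q_lF\|^2\big).$$

Equivalently, $2\langle Q_mF,Q_lF\rangle\ge-\lambda(\|Q_mF\|^2+\|Q_lF\|^2)$. Summing over unordered pairs yields

$$\|\mathcal LF\|^2\ge\big(1-(M-1)\lambda\big)\langle F,\mathcal LF\rangle .$$

Since $\mu$ is positive on $\Omega^M$, the kernel of $\mathcal L$ consists of the constants. The lemma follows. ∎

Condition (5) is one-sided. Negative correlations may be much larger than $1/M$ in absolute value.

### C. The interaction between two objects

**Proposition 3.3.** *Consider a $(B,w,D)$-crowded scan with $w\ge100B^3D^2$. Fix the states of $M-2$ objects arbitrarily, and let $W(x,x')$ be the permanent as a function of the other two states. There are positive numbers $h(x)$ and Euclidean vectors $\psi(x)$ such that*

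$$W(x,x')=h(x)h(x')\,e^{-\langle\psi(x),\psi(x')\rangle},\qquad|\psi(x)|^2\le\frac{40B^3D^2}{w}.$$

The proof is in Appendices A and B. The next result, proved in Appendix C, shows that such interactions create positive correlation only at second order.

**Proposition 3.4.** *Let $h_k:\mathfrak X\to(0,\infty)$ be arbitrary, and let $\phi_k(x)$ be Euclidean vectors with $|\phi_k(x)|^2\le\delta\le1/(16\tau^2)$. Then the law*

$$\nu(\gamma,\gamma')\ \propto\ p(\gamma)p(\gamma')\prod_{k=1}^th_k(x_k)h_k(x'_k)\,e^{-\langle\phi_k(x_k),\phi_k(x'_k)\rangle} \tag{6}$$

*satisfies (5) with $\lambda=1152\,\delta^2\tau^4$.*

**Proof of Theorem 3.1.** Apply Proposition 3.3 to each scan, and concatenate the vectors $\psi$ of the $N$ sensors at each time. Every two-object conditional law then has the form (6), with $\delta=40B^3D^2N/w$.

Condition (3) gives $\delta\tau^2\le1/(50\sqrt M)$. Proposition 3.4 therefore gives $\lambda\le1/(2M)$, and Lemma 3.2 gives the gap. The $\chi^2$ bound follows by reversibility, because $\mu_0/\mu$ is a symmetric function. ∎

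## IV. A Monte Carlo Algorithm for the Likelihood

### A. The closed-world model

We use the following theorem of Jerrum, Sinclair and Vigoda [3]. The permanent of any non-negative matrix can be approximated within a factor $1\pm\varepsilon$, with failure probability at most $\zeta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$. A permutation can likewise be sampled, approximately, with probability proportional to its weight.

The reduction from counting to sampling is the standard annealing one [22]. Choose an integer $b\ge1$ such that $2^{-b}\le g_{iko}\le2^b$, and put $K=bMNt$. For $j=0,\dots,K$, let $H_j$, $\ell_j$ and $\mu^{(j)}$ be obtained by replacing every $g_{iko}$ with $g_{iko}^{j/K}$.

**Algorithm 1.**

1. For each $j=0,\dots,K-1$, make $\lceil100K/\varepsilon^2\rceil$ independent runs of the sampler for $\mu^{(j)}$. Start each run from $p^{\otimes M}$, and approximate the coefficients in (4) by [3].
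2. Let $\widehat r_j$ be the average of $H_{j+1}/H_j$ over the final states of these runs, again using [3] for the permanents.
3. Return $\ell_0\prod_j\widehat r_j$, where $\ell_0=1$.

**Theorem 4.1.** *On inputs satisfying (3), Algorithm 1 with runs of polynomial length is an FPRAS for the likelihood (1). On the same inputs, the joint posterior of the trajectories and all associations can be sampled within total variation distance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Raising the likelihood functions to a power in $[0,1]$ preserves (2), so Theorem 3.1 applies to each $\mu^{(j)}$. Since $2^{-K}\le H_j\le2^K$, the density of $p^{\otimes M}$ with respect to $\mu^{(j)}$ is at most $4^K$. Hence $\lceil2M(K+\log(1/\zeta))\rceil$ exact steps bring a run within total variation distance $\zeta$ of its target.

First suppose that the samples and permanents are exact. The ratio $H_{j+1}/H_j$ lies in $[1/2,2]$ and has mean $\ell_{j+1}/\ell_j$, so its relative variance is at most $3$. The output is then unbiased, with relative variance at most

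$$e^{3\varepsilon^2/100}-1\le\varepsilon^2/30\qquad(0<\varepsilon\le1).$$

By Chebyshev's inequality, its relative error exceeds $\varepsilon/2$ with probability at most $2/15$.

A relative error $\zeta$ in the coefficients and likelihood values changes the law (4) by $O(Nt\zeta)$ in total variation. There are polynomially many steps and permanent evaluations. We may therefore choose all accuracies and failure probabilities inverse polynomial, so that two things hold outside an event of probability $1/10$. The implemented runs coincide, under a coupling, with exact samples. The evaluation errors change the output by a factor within $1\pm\varepsilon/4$. The algorithm thus succeeds with probability more than $3/4$.

Apart from the permanents, a step costs $O(t|\mathfrak X|^2+MNt|\mathfrak X|)$ operations, so the total time is polynomial.

Finally, a run for $\mu^{(K)}=\mu$ samples the trajectories. Given these, the associations of different scans are independent weighted permutations, which are sampled by [3]. ∎

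For a network of fixed size, the condition on $M$ can be removed.

**Corollary 4.2.** *Fix $N$, $B$ and a finite bound on $\Gamma$. For $B$-bounded scans, the likelihood has an FPRAS for all numbers of objects, scans and states.*

**Proof.** Theorem 4.1 applies once $M$ exceeds a constant. Below that constant, the forward algorithm on $\mathfrak X^M$ computes (1) exactly in polynomial time. ∎

### B. Missed detections and false alarms

Keep the $M$ objects, but let a sensor detect an object at $x$ with probability $P_D(x)\in(0,1)$. Let it also report Poisson false alarms. For a scan $z_1,\dots,z_O$, put

$$g_0(x)=1-P_D(x),\qquad g_o(x)=P_D(x)\,g(z_o\mid x),$$

and let $c_o>0$ be the false alarm intensity at $z_o$. Up to a known constant, the factor of this scan in (1) becomes

$$\sum_{\text{partial matchings}}\ \prod_{(m,o)\text{ matched}}g_o(x_m)\prod_{m\text{ unmatched}}g_0(x_m)\prod_{o\text{ unmatched}}c_o . \tag{7}$$

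**Theorem 4.3.** *Suppose that in every scan (2) holds for all $o,o'\in\{0,1,\dots,O\}$, and that $M\ge4\cdot10^6B^6\tau^4N^2$. Then the conclusions of Theorems 3.1 and 4.1 hold for the model with factors (7). The numbers of detections and the positive false alarm intensities are unrestricted.*

The proof is in Appendix D.

## V. Hardness with Many Sensors

Bounded cross-ratios alone do not make the likelihood tractable.

**Theorem 5.1.** *For every $B>1$ there is a constant $C_B$ such that approximating (1) within a factor $e^M$ is NP-hard, even when $t=1$, the prior is uniform, all scans are $B$-bounded and $N\le C_BM$. In particular, these inputs admit no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix E. For fixed $B$ and $\Gamma$, the boundary of worst-case tractability therefore lies between $N$ of order $\sqrt M$ and $N$ of order $M$.

## VI. Example: Gaussian Sensors on a Bounded Region

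Let the state space be $[0,1]^d$ with $d$ fixed. Suppose that the logarithms of the initial density, transition densities and likelihood functions are efficiently computable and $\Lambda$-Lipschitz in the states.

Replace each state by the centre of its cube in a grid of mesh $s$, and renormalise the initial and transition laws. Each factor in each term of (1) changes by $e^{O(\Lambda s)}$, so $\ell$ changes by $e^{O(\Lambda sMNt)}$. Neither $B$ nor $\Gamma$ increases. A mesh of order $\varepsilon/(\Lambda MNt)$ therefore suffices, and Theorem 4.1 carries over with cost polynomial also in $\Lambda$.

Consider planar detections with

$$g_i(z\mid x;\theta)\ \propto\ \exp\big(-|z-u_i(x;\theta)|^2/2\sigma^2\big),$$

where the range of $u_i(\cdot\,;\theta)$ has diameter at most $\rho$. Normalising factors cancel in (2), and the cross-ratio of two detections $z,z'$ is at most

$$\exp\big(\rho\,|z-z'|/\sigma^2\big). \tag{8}$$

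If $\theta$ consists of sensor positions and orientations, as in [1], then $\rho$ does not depend on $\theta$. One check of (3) on the data then covers every candidate calibration.

*Untruncated noise.* For data generated at any one calibration, all noise vectors have length at most $\sigma\sqrt{2\log(M^2Nt)}$ with probability at least $1-1/M$. By (8), all scans are then $B$-bounded with

$$\log B=\rho^2/\sigma^2+2(\rho/\sigma)\sqrt{2\log(M^2Nt)} .$$

Fix $\rho/\sigma$ and $a>0$. If $N\tau^2\le M^{1/2-a}$ and $t$ is at most a fixed power of $M$, then $B=M^{o(1)}$. Condition (3) then holds for all large $M$.

*Sharp sensors.* Suppose that the range of $u_i$ has diameter at most $\sqrt2$, that the noise is truncated so that detections lie in a unit square, and that $\sigma\le1$. Divide the square into $n^2$ equal cells with $n=\lceil\sigma^{-2}\rceil$, and join cells that share a side.

If each cell contains at least $aM/n^2$ detections, then (8) shows that the scan is $(e^{\sqrt{10}},aM/n^2,2n)$-crowded. If this is true of every scan, (3) holds when

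$$M\ge C\,a^{-2}\sigma^{-16}\tau^4N^2$$

for an absolute constant $C$. The required number of objects is thus polynomial in the sensor resolution, although the global cross-ratio is exponential in $\sigma^{-2}$.

## VII. Conclusions

In sufficiently crowded scenes, the multi-sensor multi-object likelihood can be approximated to any relative accuracy in polynomial time. The only association problems that need to be solved are those of single scans. When the likelihoods and transitions have bounded cross-ratios, a number of objects of order $N^2$ suffices for records of any length. With $N$ of order $M$, the problem is NP-hard.

These are complexity results, and the constants in (3) are far too large to certify networks of present-day size. They concern the likelihood at a given $\theta$, and do not address optimisation over $\theta$. Births and deaths, object-specific priors and unbounded state spaces are not covered. The complexity for $\sqrt M\ll N\ll M$ remains open.

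## Appendix

### A. Permanental minors of a matrix with bounded cross-ratios

Call a positive matrix *admissible* if its $2\times2$ cross-ratios are at most $B$, and any two entries in a common row or column have ratio at most $B$. Transposes and submatrices of admissible matrices are admissible. A *line* is a row or a column.

For a $k\times(k+1)$ matrix $G$, let $a_o$ be the permanent with column $o$ deleted. If $G$ is admissible, exchanging two columns term by term shows that $a_o/a_r\le B$.

**Lemma A.1.** *Let $G$ and $\widetilde G$ be admissible $k\times(k+1)$ matrices that agree outside one line. If neither column $o$ nor column $r$ is that line, then*

$$\big|\log(a_o/a_r)-\log(\widetilde a_o/\widetilde a_r)\big|\le8B^3/k .$$

**Proof.** Let $\Delta_k$ be the supremum of the left side. We always have $\Delta_k\le2\log B$, which proves the claim for $k\le4B$.

Let $k>4B$. Write $b_m$ for the permanent of $G$ with row $m$ and columns $o,r$ deleted. Expansion along a column gives

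$$\frac{a_o}{a_r}=\frac{\sum_mG_{mr}b_m}{\sum_mG_{mo}b_m}. \tag{9}$$

The $b_m$ are the minors of a $k\times(k-1)$ matrix. By transposition, $\log b_m-\log\widetilde b_m$ has oscillation at most $\Delta_{k-1}$ over the rows other than the exceptional line.

If the exceptional line is a row, drop its term from both sums. That term is at most $B^2/(k-1)$ times the sum of the others. Dropping it changes the logarithm of (9) by at most $B^2/(k-1)$ for each of the two matrices.

The remaining coefficients $G_{mo},G_{mr}$ are common to both matrices. The gradient of the logarithm of the ratio with respect to $(\log b_m)_m$ is a difference $P-P'$ of probability vectors. The cross-ratio bound gives $P\ge P'/B$, so their total variation distance is at most $1-1/B$. Integrating from $\log b$ to $\log\widetilde b$, and using the induction hypothesis, we obtain

$$\Delta_k\le\Big(1-\frac1B\Big)\Delta_{k-1}+\frac{2B^2}{k-1}\le\frac{8B^3-6B^2}{k-1}\le\frac{8B^3}{k}.\qquad∎$$

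Call a non-negative vector *flat* if it has at least $w$ non-zero entries and any two of them have ratio at most $B$.

**Lemma A.2.** *Let $w\ge100B^3$, and let $G$ be an admissible $(n-2)\times n$ matrix. Let $W(f,f')$ be the permanent of $G$ with the rows $f,f'$ appended. If $f$ and $f'$ are flat, then*

$$W(f,f')\le e^{9B^3/w}\sqrt{W(f,f)\,W(f',f')} . \tag{10}$$

**Proof.** Write $W(f,f')=\sum_{o\ne o'}f_of'_{o'}A_{oo'}$, where $A_{oo'}$ is the permanent of $G$ with columns $o,o'$ deleted. Any two of these minors have ratio at most $B^2$.

Let $o,o',r,r'$ be distinct. After reordering columns, $G$ without column $o'$ and $G$ without column $r$ differ in one column. Apply Lemma A.1 to their common columns $o$ and $r'$. Since $n\ge w$, it gives

$$A_{oo'}A_{rr'}\le e^{9B^3/w}A_{or}A_{o'r'}. \tag{11}$$

Draw $(o,o')$ with probability $f_of'_{o'}A_{oo'}/W(f,f')$, and draw $(r,r')$ independently from the same law. Deleting one entry of $f'$ leaves at least half of its sum. Hence any two non-zero marginal probabilities of $o$ have ratio at most $2B^3$, and each is at most $2B^3/w$. The same holds for $o'$.

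The four indices are therefore distinct with probability at least $1-8B^3/w$. Multiplying (11) by $f_of'_{o'}f_rf'_{r'}$ and summing over distinct quadruples gives

$$(1-8B^3/w)\,W(f,f')^2\le e^{9B^3/w}\,W(f,f)\,W(f',f').$$

Since $1-8B^3/w\ge e^{-9B^3/w}$, this proves (10). ∎

By the Cauchy–Schwarz inequality, (10) for given $f,f'$ is preserved under non-negative linear combinations of the forms $W$.

### B. Proof of Proposition 3.3

Regard the permanent as a symmetric bilinear form $W(f,f')$ in the two free rows. We first bound it on neighbouring cells, and then join these bounds using hyperbolic distance.

*Neighbouring cells.* Fix a state $x_0$ and divide each $g_o$ by $g_o(x_0)$. This multiplies $W(x,x')$ by a constant. Let $f^{c,x}$ be the row $(g_o(x))_o$ restricted to cell $c$ and extended by zero. By (2), it is flat.

Let $U$ be a cell or the union of two adjacent cells. For $f,f'$ supported in $U$, Laplace expansion along the columns of $U$ gives

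$$W(f,f')=\sum_R\alpha_R\,W_R(f,f'),\qquad\alpha_R\ge0 .$$

Here $R$ ranges over sets of $|U|-2$ fixed rows, and $W_R$ is the form built from the submatrix $R\times U$.

Rescale the rows of this submatrix so that one column consists of ones. By (2), the result is admissible. Lemma A.2 and the remark after it show that (10) holds for $f^{c,x}$ and $f^{c',x'}$ whenever $c$ and $c'$ are equal or adjacent.

*Hyperbolic distance.* Alexandrov's inequality [14] states that, if the fixed rows and $e$ are non-negative and $f$ is any real vector, then

$$W(e,f)^2\ge W(e,e)\,W(f,f). \tag{12}$$

Choose $e$ proportional to one of the vectors $f^{c,x}$, with $W(e,e)=1$, and put $h(f)=W(e,f)$. By (12), the quadratic form $h(f)^2-W(f,f)$ is positive semidefinite. There is therefore a linear map $v$ into a Euclidean space such that

$$W(f,f')=h(f)h(f')-\langle v(f),v(f')\rangle . \tag{13}$$

For non-negative $f$ with $W(f,f)>0$, the point $(h(f),v(f))/\sqrt{W(f,f)}$ lies on the upper unit hyperboloid. The hyperbolic distance between two such points satisfies

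$$\cosh\operatorname{dist}(f,f')=\frac{W(f,f')}{\sqrt{W(f,f)W(f',f')}},\qquad\tanh\operatorname{dist}(e,f)=\frac{|v(f)|}{h(f)} .$$

For equal or adjacent cells, (10) gives

$$\operatorname{dist}(f^{c,x},f^{c',x'})^2\le2\big(e^{9B^3/w}-1\big)\le20B^3/w .$$

Every $f^{c,x}$ is reached from $e$ in at most $D$ such steps. By the triangle inequality,

$$|v(f^{c,x})|\le\sqrt\eta\;h(f^{c,x}),\qquad\eta=20B^3D^2/w\le1/5 .$$

*Conclusion.* The full row $g(x)$ is $\sum_cf^{c,x}$. Since $h$ and $v$ are linear, the vector $u(x)=v(g(x))/h(g(x))$ satisfies $|u(x)|^2\le\eta$. Writing $h(x)=h(g(x))$, we obtain from (13)

$$W(x,x')=h(x)h(x')\big(1-\langle u(x),u(x')\rangle\big).$$

The kernel

$$-\log\big(1-\langle u(x),u(x')\rangle\big)=\sum_{j\ge1}\langle u(x),u(x')\rangle^j/j$$

is positive semidefinite by the Schur product theorem, and its diagonal is at most $2\eta$. It is the Gram matrix of the required vectors $\psi(x)$. ∎

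### C. Proof of Proposition 3.4

Write $\phi(\gamma)=(\phi_1(x_1),\dots,\phi_t(x_t))$, a vector with $t$ blocks. Let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma C.1.** *Let $q(\gamma)\propto p(\gamma)\prod_kr_k(x_k)$ with arbitrary positive functions $r_k$, and let $\bar\phi=\phi-\mathbb E_q\phi$. For every symmetric matrix $A$,*

$$\operatorname{Cov}_q(\phi)\preceq4\delta\tau^2I,\qquad\operatorname{Var}_q\langle\bar\phi,A\bar\phi\rangle\le288\,\delta^2\tau^4\|A\|_F^2 .$$

**Proof.** The law $q$ is Markov. Its transitions are the $\pi_k$ rescaled by positive row and column factors, so they obey the same cross-ratio bound. Any two rows of a transition matrix are therefore within total variation distance $\varrho=1-1/\Gamma$. Note that $\sum_{j=0}^{t-1}\varrho^j\le\tau$, also when $\Gamma=\infty$.

Define the martingale differences

$$\xi_j=\mathbb E[\phi\mid x_{1:j}]-\mathbb E[\phi\mid x_{1:j-1}].$$

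The vector $\xi_j$ depends only on $(x_{j-1},x_j)$. Its $k$th block vanishes for $k<j$ and has norm at most $2\sqrt\delta\,\varrho^{k-j}$ for $k\ge j$. By Cauchy–Schwarz, for every block vector $y$,

$$\langle\xi_j,y\rangle^2\le4\delta\tau\sum_{k\ge j}\varrho^{k-j}|y_k|^2 . \tag{14}$$

Taking expectations and summing over $j$ proves the covariance bound.

Now let $\|A\|_F=1$ and $S_j=\xi_1+\dots+\xi_j$. Then

$$\langle\bar\phi,A\bar\phi\rangle=2\sum_j\langle\xi_j,AS_{j-1}\rangle+\sum_jY_j,\qquad Y_j=\langle\xi_j,A\xi_j\rangle .$$

The first sum is a martingale. Since $S_{j-1}$ is a conditional expectation of $\bar\phi$, Jensen's inequality gives $\mathbb E|(AS_{j-1})_k|^2\le\mathbb E|(A\bar\phi)_k|^2$. By (14), the first term therefore has variance at most

$$16\delta\tau^2\,\mathbb E|A\bar\phi|^2\le64\,\delta^2\tau^4 .$$

For the second term, we have

$$|Y_j|\le b_j:=4\delta\sum_{k,l\ge j}\varrho^{k-j}\varrho^{l-j}\|A_{kl}\|_F,$$

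and Cauchy–Schwarz gives $\sum_jb_j^2\le16\delta^2\tau^3$. For $i<j$, the Markov property gives $|\operatorname{Cov}(Y_i,Y_j)|\le2b_ib_j\varrho^{j-1-i}$. Hence

$$\operatorname{Var}\sum_jY_j\le(1+4\tau)\sum_jb_j^2\le80\,\delta^2\tau^4 .$$

The total variance is at most $2(64+80)\delta^2\tau^4$. ∎

We now prove the proposition. For a standard Gaussian vector $y$,

$$e^{-\langle\phi,\phi'\rangle}=e^{-|\phi|^2/2}\,e^{-|\phi'|^2/2}\;\mathbb E\,e^{\langle y,\phi\rangle-\langle y,\phi'\rangle}.$$

Define probability laws

$$q_y(\gamma)=\frac1{Z(y)}\,p(\gamma)\,e^{\langle y,\phi(\gamma)\rangle-|\phi(\gamma)|^2/2}\prod_kh_k(x_k).$$

The law (6) can then be sampled in two stages. First draw $y$ from the even density proportional to $e^{-|y|^2/2}Z(y)Z(-y)$. Then draw $\gamma\sim q_y$ and $\gamma'\sim q_{-y}$ independently. Expectations over $y$ below refer to this density.

Lemma C.1 applies to every $q_y$. The negative logarithm of the density of $y$ has Hessian

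$$I-\operatorname{Cov}_{q_y}(\phi)-\operatorname{Cov}_{q_{-y}}(\phi)\succeq(1-8\delta\tau^2)I\succeq I/2 .$$

For a density with this property, the Brascamp–Lieb inequality [21] gives

$$\operatorname{Var}F(y)\le2\,\mathbb E|\nabla F(y)|^2 . \tag{15}$$

Let $\mathbb E_\nu f(\gamma)=0$. Put $G(y)=\mathbb E_{q_y}f$, and let $G_+$ and $G_-$ be its even and odd parts. The function $G_+$ has mean zero. Its partial derivatives are odd, so they also have mean zero. Applying (15) twice gives

$$\mathbb E_\nu[f(\gamma)f(\gamma')]=\mathbb E\,G_+^2-\mathbb E\,G_-^2\le4\,\mathbb E\|\nabla^2G_+\|_F^2\le4\,\mathbb E\|\nabla^2G\|_F^2 . \tag{16}$$

For symmetric $A$, differentiation of the exponential family gives

$$\operatorname{tr}\big(A\,\nabla^2G(y)\big)=\operatorname{Cov}_{q_y}\big(f,\langle\bar\phi,A\bar\phi\rangle\big),$$

where $\bar\phi$ is centred under $q_y$. Lemma C.1 now implies

$$\|\nabla^2G(y)\|_F^2\le288\,\delta^2\tau^4\operatorname{Var}_{q_y}f .$$

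Finally, $\mathbb E\operatorname{Var}_{q_y}f\le\mathbb E_\nu[f(\gamma)^2]$. Substituting in (16) proves (5) with $\lambda=1152\,\delta^2\tau^4$. ∎

### D. Proof of Theorem 4.3

We represent (7) in two ways. One gives Alexandrov's inequality and the other gives (10).

First, form a square matrix of order $M+O$. The row of an object at $x$ is $(g_1(x),\dots,g_O(x))$ followed by $M$ copies of $g_0(x)$. For each detection $o$, add a row with $c_o$ in column $o$, zeros in the other detection columns, and ones in the last $M$ columns.

Each partial matching extends in $M!$ ways to a term of the permanent, so this permanent is $M!$ times (7). Hence (12) and (13) hold for the form $W$ in two free object rows.

Second, group the terms of (7) by the set of matched detections. If this set has $j$ elements, its contribution is a positive constant times the permanent of an $M\times M$ matrix. The columns of that matrix are the $j$ detections and $M-j$ copies of $g_0$.

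After the rescalings of Appendix B, Lemma A.2 applies to each such permanent with $w=M$. Summing over the sets shows that

$$W(x,x')\le e^{9B^3/M}\sqrt{W(x,x)\,W(x',x')} .$$

Take $e$ proportional to the row of a fixed state. Every object row is then within hyperbolic distance $\sqrt{20B^3/M}$ of $e$. The last step of Appendix B gives the conclusion of Proposition 3.3 with $w=M$ and $D=1$. The proof of Theorem 3.1 is now unchanged.

In Algorithm 1, temper the functions $g_0,\dots,g_O$ and keep the $c_o$ fixed. Every term of (7) contains exactly $M$ tempered factors, so the bounds on $H_{j+1}/H_j$ and on the initial density remain valid. The update coefficients are sums of permanents of non-negative matrices. The function $H_0$ is constant, and its value $\ell_0$ is a product of such permanents, up to known factors. All of these are approximated by [3]. The first representation also allows the partial matchings to be sampled. The proof of Theorem 4.1 therefore applies. ∎

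### E. Proof of Theorem 5.1

We use Petrank's gap theorem for three-dimensional matching with bounded occurrences [23]. It provides constants $\alpha>0$ and $C_0$ for which the following task is NP-hard. Given $\mathfrak X\subseteq\{1,\dots,M\}^3$ with $|\mathfrak X|\le C_0M$, distinguish between these cases:

- $\mathfrak X$ contains $M$ triples that are pairwise distinct in each coordinate.
- Every such family in $\mathfrak X$ has at most $(1-\alpha)M$ triples.

By adding isolated triples and halving $\alpha$, we may assume that $M=2h$ is a power of two. We may also assume that $M\ge48/\alpha$.

*The instance.* Take $\mathfrak X$ as the state space, with the uniform prior. Identify $\{1,\dots,M\}$ with a binary cube, and let $\chi_1,\dots,\chi_{M-1}$ be its non-constant Walsh characters. Fix rationals $u>v>0$ with $u+v=1$ and $(u/v)^2\le B$.

For each coordinate $l\in\{1,2,3\}$ and each $j$, create $R$ sensors, where the constant $R$ is chosen below. For an object at $x=(x^1,x^2,x^3)$, such a sensor reports $\chi_j(x^l)$ with probability $u$ and the opposite sign with probability $v$. Let every scan contain $h$ reports of each sign. All scans are $B$-bounded, and $N=3R(M-1)$.

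*One sensor.* Suppose that $h+n$ objects have $\chi_j(x^l)=1$. The sensor's factor in (1) is $d_n/\binom Mh$, where

$$d_n=[z^h]\,(uz+v)^{h+n}(vz+u)^{h-n}.$$

We have $d_n=d_{-n}$, and (12) gives $d_n^2\ge d_{n-1}d_{n+1}$. Thus the ratios $y_n=d_{n-1}/d_n$ satisfy $1\le y_1\le y_2\le\cdots$.

Apply $z\,\mathrm d/\mathrm dz$ to the polynomial and use the identity $(u^2-v^2)z=u(uz+v)-v(vz+u)$. Comparing coefficients of $z^h$ gives

$$(h+n)\,d_{n-1}-(h-n)\,d_{n+1}=2\kappa n\,d_n,\qquad\kappa=\frac12\Big(\frac uv+\frac vu\Big)>1 .$$

For $1\le n<h$, divide by $d_n$ and use $y_n\le y_{n+1}$ and $1/y_{n+1}\ge2-y_{n+1}$. This yields

$$y_{n+1}\ge1+(\kappa-1)n/h\ge\kappa^{n/h}.$$

Consequently, for all $|n|\le h$,

$$d_n\le d_0\,\kappa^{-|n|(|n|-1)/M}\le d_0\,\kappa^{-(n^2-1)/(2M)} . \tag{17}$$

*All sensors.* Let $m_{l,a}$ be the number of objects whose $l$th coordinate is $a$, and put $V=\sum_{l,a}(m_{l,a}-1)^2$. By Parseval's identity, the sum of $n^2$ over the pairs $(l,j)$ is $MV/4$. Put $H_*=\big(d_0/\binom Mh\big)^N$, which is computable in polynomial time. Then (17) gives

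$$H\le H_*\,\kappa^{-R(V/8-3/2)},$$

and $H=H_*$ when $V=0$.

In the first case of the matching problem, at least $M!$ configurations have $V=0$. Hence

$$\ell\ge H_*\,M!/|\mathfrak X|^M\ge H_*\,(eC_0)^{-M}.$$

In the second case, every configuration has at least $\alpha M$ objects that share a coordinate with another object. Since $m\le2(m-1)^2$ for $m\ge2$, we have $V\ge\alpha M/2$. Therefore

$$\ell\le H_*\,\kappa^{-R\alpha M/32}.$$

For a sufficiently large constant $R$, depending only on $B$, the two bounds differ by a factor greater than $e^{2M}$. An approximation within a factor $e^M$ would distinguish the two cases. ∎

## References

[1] M. Üney, B. Mulgrew and D. E. Clark, "Latent parameter estimation in fusion networks using separable likelihoods," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018; arXiv:1708.00842.

[2] A. B. Poore and S. Gadaleta, "Some assignment problems arising from multiple target tracking," *Math. Comput. Modelling*, vol. 43, 2006.

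[3] M. Jerrum, A. Sinclair and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.

[4] S. Oh, S. Russell and S. Sastry, "Markov chain Monte Carlo data association for multi-target tracking," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[5] B.-N. Vo, B.-T. Vo and M. Beard, "Multi-sensor multi-object tracking with the generalized labeled multi-Bernoulli filter," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[6] B. T. Vo and B.-N. Vo, "Multi-object posterior computation via Gibbs sampling," arXiv:2604.12449, 2026.

[7] F. Meyer, P. Braca, P. Willett and F. Hlawatsch, "A scalable algorithm for tracking an unknown number of targets using multiple sensors," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[8] A. Barvinok and A. Samorodnitsky, "Computing the partition function for perfect matchings in a hypergraph," *Combin. Probab. Comput.*, vol. 20, 2011.

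[9] A. Barvinok, "Approximating permanents and hafnians," *Discrete Analysis*, 2017:2.

[10] A. Barvinok, "Two algorithmic results for the traveling salesman problem," *Math. Oper. Res.*, vol. 21, 1996.

[11] J. Houssineau, S. S. Singh and A. Jasra, "Identification of multi-object dynamical systems: consistency and Fisher information," arXiv:1707.04371, 2017.

[12] S. Jiao, Y. Wu and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619, 2025.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[14] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed., Cambridge University Press, 2001, ch. 12.

[15] S. Knabe, "Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets," *J. Stat. Phys.*, vol. 52, 1988.

[16] I. Oppenheim, "Local spectral expansion approach to high dimensional expanders. Part I: Descent of spectral gaps," *Discrete Comput. Geom.*, vol. 59, 2018.

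[17] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," *Proc. STOC*, 2019.

[18] D. Gamarnik and D. Katz, "A deterministic approximation algorithm for computing the permanent of a 0,1 matrix," *J. Comput. Syst. Sci.*, vol. 76, 2010.

[19] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

[20] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

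[22] D. Štefankovič, S. Vempala and E. Vigoda, "Adaptive simulated annealing: A near-optimal connection between sampling and counting," *J. ACM*, vol. 56, 2009.

[23] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.
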